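# What a Good Fit Can Certify: Rate-Optimal Confidence Intervals from Exceedance Counts under Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boulin and Haufs reduce a space-time extreme value problem to one curve, the number of days on which an event occurs as a function of its threshold. They fit a generalized Pareto model to this curve and use the residuals to assess uncertainty. We determine, up to constants, how short a valid confidence interval computed from the curve can be. We assume an exact generalized Pareto tail with shape in $(0,1)$ and parameters in a compact set. About $k$ rare exceedances are expected, and each event depends on at most $M$ consecutive independent innovations, where $M$ is at most a small multiple of $k$. Coverage is required for all such processes, and expected length is measured under independence.

For the conditional exceedance probability at a fixed level, the optimal length is of order
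$$\min\{\sqrt{M/k},\,k^{-1/4}\}+M/k.$$
It has a plateau for $k^{1/2}\le M\le k^{3/4}$, on which it is attained by the *square root* of the $L_2$ residual. No higher power of the residual is valid. For the shape parameter, the term $\sqrt{M/k}$ improves by exactly a factor $\sqrt{\log(eM)}$. For the expected number of events, there is no plateau. If the dates of the events are kept, the optimal order is $k^{-1/2}+M/k$ for all three targets.

**Keywords.** Peaks-over-threshold, minimum distance estimation, honest confidence intervals, temporal dependence, anti-concentration

## 1. Introduction

Environmental extremes tend to last for several days. A tail model can be fitted to all exceedances regardless, but the accuracy of the fit then depends on a temporal structure that is rarely known.

Boulin and Haufs (2025) propose a simple treatment of such data. They count the days on which a spatio-temporal event occurs at each threshold, and fit a generalized Pareto distribution (GPD) to this *count curve* by $L_2$ minimum distance estimation (MDE). They give two confidence intervals. One rests on their central limit theorem for independent data, and the other estimates the standard error from the residuals of the fit. The second suggests that the count curve might reveal its own uncertainty, although it contains no dates. We ask how far this is true.

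There are two parts to the answer. On the negative side, we construct stationary series whose count curves look like those of independent samples with a wrong parameter. This limits every interval computed from the curve, whichever estimator it uses. On the positive side, the deception cannot be arbitrarily large. Suppose the tail is exactly GPD, $k$ exceedances are expected, and the events have memory $M$ in the sense of Condition 1 below. Then, with any prescribed probability,
$$
\text{error of the MDE}\ \le\ C\big(\sqrt{\text{residual}}+M/k\big).
$$
The reason is that the GPD family is curved, and a sum of many weakly dependent terms cannot follow its curvature. We obtain matching upper and lower bounds on the length for three targets, and the three answers differ.

Inference for dependent exceedances commonly uses the time order, see for instance Fawcett and Walshaw (2007). Worst-case bounds for known clusters are discussed by Noonan (2026). Requiring coverage on a large model and measuring length on a submodel follows Low (1997) and Cai and Low (2004). Kojevnikov and Song (2023) use hidden common shocks to show that a long-run variance cannot be estimated when one cluster contains a fixed fraction of the sample. In our examples the clusters can be a vanishing fraction of the sample, and the obstacle is the loss of the dates. The fact that an unordered heterogeneous sample resembles an iid one is studied by Ehm (1991) and Han and Niles-Weed (2024).

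The nearest positive result known to us is that of Drees (2003), who estimates the asymptotic variance for a mixing series from upper order statistics alone. He uses the homogeneity of the limiting tail covariance, so that extremal dependence is the same at all high levels. We assume nothing of this kind, and we require coverage uniformly over the dependence structure. To our knowledge, the square-root bound and the optimal lengths for count curves are new.

Section 2 sets up the problem and states the results. Section 3 applies them to the intervals of Boulin and Haufs, and Section 4 concludes. The proofs are in the appendices.

## 2. Methods

Write $S_\theta(x)=(1+\gamma x/\sigma)^{-1/\gamma}$ for $x\ge0$ and $\theta=(\gamma,\sigma)$. As in Boulin and Haufs (2025), $\Theta\subset(0,1)\times(0,\infty)$ is compact and convex with nonempty interior. Fix a level $x_0>0$ and $\alpha\in(0,1/2)$.

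Positive constants $c,C$ depend only on $(\Theta,x_0,\alpha)$ and may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$. The norm and inner product of $L_2(0,\infty)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

### 2.1. From events to count curves

For days $t=1,\dots,n$, let $I_t(x)$ be the indicator that the event of interest occurs at level $u+x$. Here $u$ is a fixed threshold and $x\ge0$. We do not require $I_t(x)$ to be monotone in $x$.

**Condition 1** (GPD tail with memory $M$). There are independent random elements $\zeta_1,\zeta_2,\dots$ such that $I_t(x)$ is a measurable function of $(x,\zeta_t,\dots,\zeta_{t+M-1})$. For some $p\in(0,1]$ and $\theta\in\Theta$,
$$
\mathbb E I_t(x)=pS_\theta(x),\qquad t\le n,\quad x\ge0 .
$$

**Example 1.** Suppose that the precipitation field on each day is a function of a sliding window of $M-2$ innovations, as in a finite moving average or moving maximum. The six events considered by Boulin and Haufs involve at most three consecutive days. Hence all of them satisfy the first part of Condition 1.

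The count curve, the number of exceedances and the empirical survival function are
$$
N(x)=\sum_{t=1}^n I_t(x),\qquad K=N(0),\qquad \hat S=N/K,
$$
with $\hat S=0$ if $K=0$. The MDE and its residual are
$$
\hat\theta\in\arg\min_{\vartheta\in\Theta}\|\hat S-S_\vartheta\|,\qquad R=\|\hat S-S_{\hat\theta}\|,
$$
where any measurable minimizer may be taken.

### 2.2. Honest confidence intervals

For $n\ge4k$, let $\mathcal M=\mathcal M(n,k,M)$ be the class of processes that satisfy Condition 1 with $k\le np\le2k$. An *independent model* is a member of $\mathcal M$ with $I_t(x)=\mathbf 1(X_t>x)$ for iid variables $X_t\ge0$. We consider three targets:
$$
\tau_S=S_\theta(x_0),\qquad \tau_\gamma=\gamma,\qquad \tau_T=npS_\theta(x_0)/k .
$$
Boulin and Haufs state their confidence interval for $\tau_S$. The target $\tau_T$ is the expected number of events, normalized to be of order one.

A random interval $\mathcal C$ is *honest* for $\tau$ if $\mathbb P(\tau\in\mathcal C)\ge1-\alpha$ throughout $\mathcal M$. Its cost is
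$$
\operatorname{len}(\mathcal C)=\sup_{\text{independent models}}\mathbb E|\mathcal C| .
$$
Let $L(\tau)$ be the infimum of this cost over honest intervals that are functions of the count curve $N$. Let $L^{\rm time}(\tau)$ be the infimum over honest intervals that may use all of $(I_1,\dots,I_n)$. In both cases the interval may depend on $n$, $k$ and $M$.

Chebyshev's inequality gives honest intervals of length $C\sqrt{M/k}$. The question is whether a well-fitting curve permits shorter ones.

### 2.3. A square-root law for the residual

The first ingredient is that linear functionals of the GPD curve measure both a small change of parameter and its square.

**Lemma 1** (Curvature of the GPD). *Let $\theta,\theta'\in\Theta$ and $\Delta=\theta'-\theta$.*

*(a) $|\Delta|\le C\|S_{\theta'}-S_\theta\|$ and $|\Delta|\le C\max_{x\in\{1,2\}}|S_{\theta'}(x)-S_\theta(x)|$.*

*(b) There are functions $\varphi_1,\varphi_2,\chi_1,\chi_2$, depending only on $\theta$, supported on $[0,1]$ and bounded by $C$, such that for $j=1,2$,*
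$$
|\langle\varphi_j,S_{\theta'}-S_\theta\rangle-\Delta_j|\le C|\Delta|^2,\qquad
|\langle\chi_j,S_{\theta'}-S_\theta\rangle-\Delta_j^2|\le C|\Delta|^3 .
$$

Call $U=\sum_{t=1}^nU_t$ a *local sum* if each $U_t$ is a real function of $(\zeta_t,\dots,\zeta_{t+M-1})$. Linear functionals of $N$ are local sums. By Lemma 1, a close fit at a wrong parameter forces one local sum to be nearly the square of another. The second ingredient says that this is unlikely.

**Lemma 2** (Anti-concentration). *Let $U,V$ be local sums with $|U_t|\le\rho$ and $s^2=\operatorname{Var}U>0$. There is an absolute constant $C$ such that, for all $\eta\ge0$,*
$$
\text{(a)}\ \ \sup_y\mathbb P(|U-y|\le\eta)\le C\,\frac{\eta+\rho M}{s},\qquad
\text{(b)}\ \ \mathbb P(|V-U^2|\le\eta^2)\le C\Big(\frac{\eta+\rho M}{s}\Big)^{1/4}.
$$

Part (b) adapts the decoupling argument of Costello, Tao and Vu (2006).

**Theorem 3** (Square-root law). *Under Condition 1, for all $n$, $M$ and $p$,*
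$$
\mathbb P\Big(|\hat\theta-\theta|\le C\Big(\sqrt R+\frac M{np}\Big)\Big)\ge1-\alpha .
$$

### 2.4. Hidden dependence and the optimal length

Put $\lambda=\log(eM)$ and
$$
\delta_S=\min\Big\{\sqrt{\frac Mk},\,k^{-1/4}\Big\},\qquad
\delta_\gamma=\min\Big\{\sqrt{\frac M{k\lambda}},\,k^{-1/4}\Big\},\qquad
\delta_T=\sqrt{\frac Mk}.
$$
Let $\lambda_S=\lambda_T=1$ and $\lambda_\gamma=\lambda$. The next result shows that dependence can conceal errors of these sizes.

**Theorem 4** (Hidden dependence). *Let $n\ge4k$, $1\le M\le k$ and $j\in\{S,\gamma,T\}$. For every interval $\mathcal C$ computed from the count curve, there is a stationary series $(X_t)$ whose indicators $\mathbf 1(X_t>x)$ belong to $\mathcal M$ and for which*
$$
\mathbb P(\tau_j\in\mathcal C)\le C\Bigg(\sqrt{\frac{\operatorname{len}(\mathcal C)}{\delta_j}}+\sqrt{\frac{M\lambda_j}{k}}\Bigg).
$$

Our main result is that these sizes are exact, apart from a term $M/k$ that no method avoids.

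**Theorem 5** (Optimal length). *There is $c_0>0$, depending only on $(\Theta,x_0,\alpha)$, such that for $n\ge4k$, $1\le M\le c_0k$ and $j\in\{S,\gamma,T\}$,*
$$
\text{(a)}\ \ L(\tau_j)\asymp\delta_j+\frac Mk,\qquad\qquad
\text{(b)}\ \ L^{\rm time}(\tau_j)\asymp\frac1{\sqrt k}+\frac Mk .
$$

**Table 1.** Order of the optimal length in Theorem 5.

| | $1\le M\le k^{1/2}$ | $k^{1/2}\le M\le k^{3/4}$ | $k^{3/4}\le M\le c_0k$ |
|---|---|---|---|
| $L(\tau_T)$ | $\sqrt{M/k}$ | $\sqrt{M/k}$ | $\sqrt{M/k}$ |
| $L(\tau_S)$ | $\sqrt{M/k}$ | $k^{-1/4}$ | $M/k$ |
| $L(\tau_\gamma)$ | $\sqrt{M/(k\lambda)}$ | $\min\{\sqrt{M/(k\lambda)},k^{-1/4}\}$ | $M/k$ |
| $L^{\rm time}$ | $k^{-1/2}$ | $M/k$ | $M/k$ |

The expected count has no plateau because $pS_\theta$ is linear in $p$, so there is no curvature in that direction. The logarithm for the shape has a different source. A change of $\gamma$ has a large relative effect far out in the tail, and counts, being nonnegative, can imitate this only to a limited extent.

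## 3. Application to Residual-Based Inference

### 3.1. The intervals of Boulin and Haufs

We consider both of their intervals for $\tau_S$, based on the two-parameter fit. With the normalization given by their central limit theorem, the plug-in interval has length at most $CK^{-1/2}$.

Their residual-based standard error is $\hat\phi\sqrt{S_{\hat\theta}(x_0)}$, where $\hat\phi$ is the least squares coefficient
$$
\hat\phi=\frac{\langle|\hat S-S_{\hat\theta}|,\sqrt{S_{\hat\theta}}\rangle}{\|\sqrt{S_{\hat\theta}}\|^2}\le\frac{R}{\|\sqrt{S_{\hat\theta}}\|}\le CR .
$$
Both intervals therefore fall under part (a) of the following result.

**Corollary 6** (The square root is necessary). *Let $n\ge4k\ge4$ and $C'>0$. Let $\mathcal C$ be an interval for $\tau_S$ computed from the count curve. Here $C$ may also depend on $C'$.*

*(a) If $M\le\sqrt k$ and $|\mathcal C|\le C'(R+K^{-1/2})$, then the coverage is at most $CM^{-1/4}$ for some stationary member of $\mathcal M$.*

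*(b) If $M=\lfloor\sqrt k\rfloor$ and $|\mathcal C|\le C'(R^{1/2+\eta}+M/K)$ with $0<\eta\le1/2$, then the coverage is at most $Ck^{-\eta/4}$ for some stationary member of $\mathcal M$.*

Thus no fixed inflation factor makes the residual-based interval valid for all memories, and the exponent $1/2$ in Theorem 3 cannot be increased. This does not conflict with the theorems of Boulin and Haufs, which assume independence.

### 3.2. On the choice of the memory

The value of $M$ is seldom known, and Theorem 3 needs little knowledge of it. By Markov's inequality, $K\le2np/\alpha$ with probability at least $1-\alpha/2$. Together with Theorem 3 at level $\alpha/2$, this shows that
$$
\big\{\vartheta\in\Theta:\ |\vartheta-\hat\theta|\le C\big(\sqrt R+K^{-1/4}\big)\big\}
$$
covers $\theta$ with probability at least $1-\alpha$ whenever Condition 1 holds with some $M\le(np)^{3/4}$. This set uses neither $M$ nor $p$. Its radius is of order $k^{-1/4}$ under independence. By Theorem 5, this order is already necessary to guard against $M=\lfloor\sqrt k\rfloor$.

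**Remark 1** (Several runs). The lower bounds concern one pooled curve, which is the object fitted by Boulin and Haufs. Their data consist of four independent runs. The four separate curves contain further information, and Theorem 4 does not apply to methods that compare them.

## 4. Conclusion

Under an exact GPD tail and memory at most $k^{3/4}$, a count curve that fits as well as an independent sample certifies the GPD parameters to accuracy $k^{-1/4}$. Once memory $\sqrt k$ is allowed, it cannot certify a better order. At that memory, discarding the dates lengthens honest intervals for $\tau_S$ and $\tau_T$ by a factor of order $k^{1/4}$.

These are statements about rates, and the constants have not been calibrated for practical use. The lower bounds extend to every larger class of processes. The upper bounds use the independent innovations of Condition 1, and we have not proved Theorem 3 for general $M$-dependent or mixing sequences.

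## A. Proofs for Sections 2 and 3

### Proof of Lemma 1

Use the coordinates $a=1/\gamma$ and $\beta=\gamma/\sigma$, so that $S=(1+\beta x)^{-a}$. Put $\ell=\log(1+\beta x)$ and $r=1-e^{-\ell}$. Then
$$
\partial_aS=-\ell S,\qquad \beta\partial_\beta S=-arS,\qquad \partial_a^2S=\ell^2S,
$$
$$
\beta\partial_\beta\partial_aS=(a\ell-1)rS,\qquad \beta^2\partial_\beta^2S=a(a+1)r^2S .
$$
The functions $\ell,r,\ell^2,\ell r,r^2$ are linearly independent on any interval, because the functions $\ell^ie^{-j\ell}$ are. Hence these five derivatives are linearly independent in $L_2[0,1]$. By the chain rule, so are the five first and second derivatives in the coordinates $\theta$.

Their Gram matrix is continuous in $\theta$, so its inverse is bounded on $\Theta$. The dual basis in their span is therefore uniformly bounded. Let $\varphi_j$ be the element dual to $\partial_jS_\theta$, and let $\chi_j$ be twice the element dual to $\partial_j^2S_\theta$. Taylor's formula, whose remainder is $O(|\Delta|^3)$ uniformly on $[0,1]$, gives (b).

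For (a), recall that a smooth injective map with injective derivative has a Lipschitz inverse when restricted to a compact set. This applies to $\theta\mapsto S_\theta\in L_2[0,1]$ by identifiability and the independence just shown.

It also applies to $\theta\mapsto(S_\theta(1),S_\theta(2))$. Indeed,
$$
\frac{\log S_\theta(2)}{\log S_\theta(1)}=\frac{\log(1+2\beta)}{\log(1+\beta)}
$$
has a strictly negative derivative in $\beta$, since $\beta\partial_\beta\log\ell=(1-e^{-\ell})/\ell$ is strictly decreasing in $\ell$. Thus $\beta$, and then $a=-\log S_\theta(1)/\log(1+\beta)$, are recovered smoothly. ∎

### Proof of Lemma 2

Put $\beta=2\rho M$. We may assume $\beta^2\le s^2/12$, since both bounds are otherwise trivial.

*Reduction to independent summands.* Group the innovations into consecutive blocks $Z_1,Z_2,\dots$ of length $M$. Each window $(\zeta_t,\dots,\zeta_{t+M-1})$ lies within two consecutive blocks. Let $H_i$ be the sum of those $U_t$ whose window meets $Z_i$, so that $|H_i|\le\beta$. The conditional variance
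$$
v_i=\operatorname{Var}(U\mid Z_j,\ j\ne i)=\operatorname{Var}(H_i\mid Z_{i-1},Z_{i+1})
$$
lies in $[0,\beta^2]$ and is a function of $(Z_{i-1},Z_{i+1})$.

The Efron–Stein inequality gives $s^2\le\sum_i\mathbb Ev_i$. Hence either the even or the odd indices form a set $\mathcal I$ for which $v=\sum_{i\in\mathcal I}v_i$ has mean at least $s^2/2$. Within $\mathcal I$, the variables $v_i$ and $v_j$ are independent when $|i-j|\ge4$. Therefore $\operatorname{Var}v\le3\beta^2\mathbb Ev$, and Chebyshev's inequality yields
$$
\mathbb P(v<s^2/4)\le24\beta^2/s^2 .
$$
This term is absorbed in both claimed bounds.

Now condition on the blocks outside $\mathcal I$, and suppose that $v\ge s^2/4$. No window meets two blocks of $\mathcal I$. So $(U,V)$ is a constant plus a sum of independent vectors $(H_i,G_i)$, $i\in\mathcal I$, and $H_i$ has variance $v_i$.

*Part (a).* Consider a sum of independent variables bounded by $\beta$, with total variance $w$. By the Berry–Esseen theorem, it falls in a given interval of length $2\eta$ with probability at most
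$$
C(\eta+\beta)/\sqrt w. \tag{1}
$$
Taking $w=v$ proves (a).

*Part (b).* Since $v_i\le s^2/12$, we can split $\mathcal I$ into two parts, each of total variance at least $s^2/12$. Write $(U,V)=\xi_1+\xi_2$ accordingly, with independent vectors $\xi_j=(U^{(j)},V^{(j)})$. Put $\Phi(\xi_1,\xi_2)=V-U^2$.

Let $\tilde\xi_1,\tilde\xi_2$ be independent copies. Two applications of the Cauchy–Schwarz inequality (Costello, Tao and Vu 2006, Lemma 4.7) show that $\mathbb P(|\Phi|\le\eta^2)^4$ is at most the probability that $|\Phi|\le\eta^2$ at all four pairs of arguments. The alternating sum over these pairs eliminates $V$:
$$
\Phi(\xi_1,\xi_2)-\Phi(\tilde\xi_1,\xi_2)-\Phi(\xi_1,\tilde\xi_2)+\Phi(\tilde\xi_1,\tilde\xi_2)
=-2(U^{(1)}-\tilde U^{(1)})(U^{(2)}-\tilde U^{(2)}).
$$
On that event, one of the two differences is therefore at most $\sqrt2\eta$ in absolute value. By (1), this has probability at most $C(\eta+\beta)/s$. ∎

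### Proof of Theorem 3

*Preliminary bounds.* Summands of a local sum that are at least $M$ days apart are independent. Hence
$$
\operatorname{Var}U\le2M\sum_t\mathbb EU_t^2 . \tag{2}
$$
Put
$$
m=np,\qquad \omega=M/m,\qquad \kappa=K/m,\qquad \Delta=\hat\theta-\theta,\qquad W=(N-KS_\theta)/m .
$$
For $K\ge1$ we have $\hat S-S_\theta=W/\kappa$. Each $W(x)$ is a local sum with centered summands, and (2) gives $\mathbb EW(x)^2\le4\omega S_\theta(x)$. Since $\int S_\theta=\sigma/(1-\gamma)\le C$, it follows that $\mathbb E\|W\|^2\le C\omega$. Likewise $\mathbb E(\kappa-1)^2\le2\omega$. The definition of $\hat\theta$ and Lemma 1(a) give
$$
R+|\Delta|\le C\|\hat S-S_\theta\|. \tag{3}
$$

As $\Theta$ is bounded, it suffices to treat $\omega\le\omega_0$, for a small constant $\omega_0$ chosen below. By Chebyshev's inequality, with probability at least $1-\alpha/4$,
$$
\kappa\in[1/2,2],\qquad |\kappa-1|+R+|\Delta|\le C\sqrt\omega\le1 . \tag{4}
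$$

Let $U_{[j]}=\langle\varphi_j,W\rangle$ and $V_{[j]}=\langle\chi_j,W\rangle$. These are centered local sums with summands bounded by $C/m$. On the event (4), Lemma 1(b) gives
$$
|U_{[j]}/\kappa-\Delta_j|\le C(|\Delta|^2+R),\qquad
|V_{[j]}/\kappa-\Delta_j^2|\le C(|\Delta|^3+R). \tag{5}
$$

Fix the index $j$ for which $s^2=\operatorname{Var}U_{[j]}$ is larger. With probability at least $1-\alpha/4$, we have $|U_{[1]}|+|U_{[2]}|\le Cs$. Work on the intersection of this event with (4). For small $\omega_0$, the term $C|\Delta|^2$ in (5) can be absorbed, and we obtain
$$
|\Delta|\le C(s+R). \tag{6}
$$

*The residual controls $s$.* By (4) and (5),
$$
V_{[j]}=\kappa\Delta_j^2+O(|\Delta|^3+R),\qquad U_{[j]}^2=\kappa^2\Delta_j^2+O(|\Delta|^3+R).
$$
Subtracting, and using (4) and (6), we find
$$
|V_{[j]}-U_{[j]}^2|\le C_1(\sqrt\omega\,s^2+R). \tag{7}
$$
The constant $C_1$ does not increase when $\omega_0$ is reduced.

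Let $\varepsilon>0$ be a small constant. If $s\le\omega/\varepsilon$, then (6) and $R\le\sqrt R$ prove the claim. Otherwise, Lemma 2(b) with $\eta=\varepsilon s$ gives
$$
\mathbb P\big(|V_{[j]}-U_{[j]}^2|\le\varepsilon^2s^2\big)\le C\varepsilon^{1/4}.
$$
Choose $\varepsilon$ so that this is at most $\alpha/2$. Then choose $\omega_0$ so that $C_1\sqrt{\omega_0}\le\varepsilon^2/2$. With probability at least $1-\alpha$, (7) now forces $C_1R\ge\varepsilon^2s^2/2$, and (6) yields $|\Delta|\le C\sqrt R$. ∎

### Proof of Theorem 4

*Step 1: a path for each target.* Fix an interior point $\theta_*=(\gamma_*,\sigma_*)$ of $\Theta$. Define a path $\theta(h)$ with GPD densities $f_h$, functions $g_h$ and a number $\Lambda\ge1$ as follows. In the second row, $E=-\log S_{\theta(h)}$ is standard exponential under $f_h$.

| Target | $\theta(h)$ | $g_h$ | $\Lambda$ |
|---|---|---|---|
| $\tau_S$ | $(\gamma_*,e^h\sigma_*)$ | $\partial_h\log f_h$ | $1/\gamma_*$ |
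| $\tau_\gamma$ | $e^h\theta_*$ | $\min(E,\Lambda)-1+e^{-\Lambda}$ | $2\log(eM)$ |
| $\tau_T$ | $\theta_*$ | $0$ | $1$ |

Choose $h_0\in(0,1/12]$ such that $\theta(h)\in\Theta$ for $0\le h\le h_0$. We claim that
$$
\int g_hf_h=0,\qquad -1\le g_h\le\Lambda,\qquad \partial_h\log f_h\ge-1, \tag{8}
$$
and that, for $h,h+y\in[0,h_0]$,
$$
\int\frac{\{f_h(1+yg_h)-f_{h+y}\}^2}{f_{h+y}}\le C\Big(y^4+\frac{y^2}M\Big). \tag{9}
$$

For $\tau_T$, (8) is trivial and the integral in (9) vanishes.

For $\tau_S$, we have $g_h=-1+(1+1/\gamma_*)r$, with $r\in[0,1)$ as in the proof of Lemma 1. This gives (8). The first two $h$-derivatives of $\log f_h$ are bounded uniformly in $x$, so Taylor's formula gives (9).

For $\tau_\gamma$, the score is $E-1$, and (8) is immediate. The ratio $\varrho=f_{h+y}/f_h$ equals $\exp\{-y+(1-e^{-y})E\}$. As $|1-e^{-y}|\le1/10$,
$$
1/\varrho\le Ce^{E/10},\qquad |\varrho-1-y(E-1)|\le Cy^2(1+E)^2e^{E/10}.
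$$
Moreover, $E-1-g_h=(E-\Lambda)_+-e^{-\Lambda}$. Integrating against $e^{-E}\,\mathrm dE$ bounds the left side of (9) by $C(y^4+y^2e^{-0.9\Lambda})$, which proves the claim.

Since $\Lambda\asymp\lambda_j$, we may assume $M\Lambda\le k$. The theorem is trivial otherwise.

*Step 2: two types of exceedances.* Put $p_0=k/n$ and $\pi=p_0/(4\Lambda)\le1/16$. For $a\in[0,4\pi]$, define
$$
p(a)=a+(1-a)p_0,\qquad w(a)=a/p(a),\qquad h(a)=h_0w(a).
$$
Then $p(a)\in[p_0,2p_0]$ and $w(a)\le1/\Lambda$. Also
$$
w'(a)=p_0/p(a)^2\in[1/(4p_0),\,1/p_0].
$$

Let $P_a$ be the independent model with parameters $p(a)$ and $\theta(h(a))$, and let $\tau(a)$ be its target value. In all three cases,
$$
\tau'(a)\ge c/p_0 . \tag{10}
$$
With $h=h(a)$, set
$$
f_a^+=f_h\{1+h_0(1-w(a))g_h\},\qquad f_a^-=f_h\{1-h_0w(a)g_h\}.
$$
These are probability densities by (8). For every $a'\in[0,4\pi]$,
$$
w(a')f_a^++(1-w(a'))f_a^-=f_h(1+yg_h),\qquad y=h(a')-h(a). \tag{11}
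$$

*Step 3: the dependent series.* Let $B_t=\max(e_t,\dots,e_{t+M-1})$, where the $e_t$ are iid Bernoulli variables chosen so that $\mathbb P(B_t=1)=\pi$. Fix $b\in(0,1/2]$ and $a\in[\pi,2\pi]$. Given $B=(B_t)$, generate the days independently as follows.

- With probability $a_t=a+b(B_t-\pi)\in[0,1]$, day $t$ has type $+$ and $X_t\sim f_a^+$.
- Otherwise, with conditional probability $p_0$, it has type $-$ and $X_t\sim f_a^-$.
- In the remaining case, $X_t=0$.

Call this law $Q_a$. It is stationary with memory $M$. By (11) with $a'=a$, its marginal law is exactly that of $P_a$. Hence $Q_a\in\mathcal M$, and its target value is $\tau(a)$.

Let $\bar B$ be the average of $B_1,\dots,B_n$. For $0\le i\le M$,
$$
\operatorname{Cov}(B_t,B_{t+i})=(1-\pi)^{1+i/M}-(1-\pi)^2 .
$$
This is nonnegative, and it is at least $\pi/4$ for $i\le M/2$. Each day has at least $M/2$ days within distance $M/2$, including itself. Together with (2), this gives
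$$
\frac{M\pi}{8n}\le\operatorname{Var}\bar B\le\frac{2M\pi}n . \tag{12}
$$

*Step 4: the count curve mimics a different parameter.* Put $D=b(\bar B-\pi)$ and $a'=a+D$, the average of the $a_t$. By (12), the event $\mathcal E=\{\bar B\le2\pi\}$ fails with probability at most $8M\Lambda/k$. On $\mathcal E$ we have $a'\in[\pi/2,3\pi]$. Condition on a realization of $B$ in $\mathcal E$.

Given the number of days of type $+$, the law of the count curve does not depend on $(a_t)$. We use the following bound of Ehm (1991). A sum of $n$ independent Bernoulli$(a_t)$ variables, with average success probability $a'$, is within total variation distance
$$
\frac{\sum_t(a_t-a')^2}{na'(1-a')}
$$
of $\operatorname{Bin}(n,a')$. Here the numerator is at most $b^2n\bar B$, so the distance is at most $8b^2$. Replacing every $a_t$ by $a'$ thus changes the law of the count curve by at most $8b^2$.

After this replacement the days are iid, with exceedance probability $p(a')$ and excess density (11). Total variation is bounded by the Hellinger distance. The squared Hellinger distance is subadditive over products and is bounded by the $\chi^2$ divergence. By (9), the total variation distance of this iid law from $P_{a'}$ is therefore at most
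$$
C\sqrt k\,\big(y^2+|y|/\sqrt M\big). \tag{13}
$$
For $\tau_T$, the distance is zero.

Put $v=\sqrt{M/(k\Lambda)}$. Since $|y|\le|D|/p_0$, (12) gives $\mathbb E[y^2\mathbf 1_{\mathcal E}]\le b^2v^2$. Let $\delta=\min(v,k^{-1/4})$ for $\tau_S$ and $\tau_\gamma$, and $\delta=v$ for $\tau_T$. Then $\delta\asymp\delta_j$.

Take $b=z\delta/v$ with $z\in(0,1/2]$. For $\tau_S$ and $\tau_\gamma$, the expectation of (13) over $\mathcal E$ is at most $C(\sqrt k\,z^2\delta^2+b)\le Cz$. Consequently, in all three cases and for every event $F$ determined by the count curve,
$$
Q_a(F)\le\mathbb E\big[\mathbf 1_{\mathcal E}P_{a+D}(F)\big]+C(z+M\Lambda/k). \tag{14}
$$

*Step 5: averaging over $a$.* We exchange coverage and length, in the manner of Pratt (1961). By (10),
$$
J=\{a\in[\pi,2\pi]:\tau(a)\in\mathcal C\}
$$
is an interval of length at most $Cp_0|\mathcal C|$.

Apply Lemma 2(a) to $\sum_tB_t$, whose variance is at least $kM/(32\Lambda)$ by (12). For a fixed realization of $\mathcal C$ and any fixed number $a'$, this gives
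$$
\mathbb P_D(a'-D\in J)\le C\Big(\frac{|\mathcal C|}{z\delta}+\sqrt{\frac{M\Lambda}k}\Big), \tag{15}
$$
where the probability refers to $D$ alone.

The law of $D$ does not depend on $a$. Fubini's theorem and the substitution $a'=a+D$ therefore give
$$
\frac1\pi\int_\pi^{2\pi}\mathbb E\big[\mathbf 1_{\mathcal E}P_{a+D}(a\in J)\big]\,\mathrm da
\le\frac1\pi\int_0^{4\pi}\mathbb E_{P_{a'}}\big[\mathbb P_D(a'-D\in J)\big]\,\mathrm da' .
$$
Combining this with (14) and (15),
$$
\inf_{a\in[\pi,2\pi]}Q_a(\tau(a)\in\mathcal C)\le C\Big(z+\frac{\operatorname{len}(\mathcal C)}{z\delta}+\sqrt{\frac{M\Lambda}k}\Big).
$$
Choose $z=\sqrt{\operatorname{len}(\mathcal C)/\delta}$. If this exceeds $1/2$ the theorem is trivial, and if it is zero we let $z\downarrow0$. ∎

### Proof of Theorem 5(a)

*Lower bounds.* We have $L(\tau_j)\ge L^{\rm time}(\tau_j)\ge cM/k$ by part (b), which is proved independently in Appendix B.

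An honest interval has coverage above $1/2$. Theorem 4 therefore gives $L(\tau_j)\ge c\delta_j$ whenever $M\lambda_j/k$ is below a small constant. For $j\in\{S,T\}$, this holds if $c_0$ is small. For $j=\gamma$, it holds if $M\le k^{3/4}$, because $k\ge1/c_0$ is large. If $M>k^{3/4}$, then $\delta_\gamma\le M/k$, and the first bound suffices.

*Basic upper bounds.* Take $c_0\le\omega_0$, and keep the notation of the proof of Theorem 3. By (4), intervals of radius $C\sqrt{M/k}$ around $S_{\hat\theta}(x_0)$ and $KS_{\hat\theta}(x_0)/k$ are honest for $\tau_S$ and $\tau_T$, respectively. This settles $\tau_T$.

In an independent model, $K$ is binomial and the excesses are iid GPD given $K$. Hence
$$
\mathbb E\frac1{K+1}\le\frac1k,\qquad
\mathbb E\{\hat S(x)-S_\theta(x)\}^2\le\frac{2S_\theta(x)}k,\qquad
\mathbb E(R^2+|\Delta|^2)\le\frac Ck, \tag{16}
$$
where the last bound uses (3).

By Theorem 3, intervals of radius $C(\sqrt R+M/k)$ around $S_{\hat\theta}(x_0)$ and $\hat\gamma$ are honest. By (16), their cost is at most $C(k^{-1/4}+M/k)$. Choosing between the two radii according to $M$ settles $\tau_S$. It also settles $\tau_\gamma$ for $M>k^{2/3}$, where $\delta_\gamma\asymp k^{-1/4}$.

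*The logarithmic gain for the shape.* Let $M\le k^{2/3}$. It remains to find an honest interval for $\gamma$ with cost at most $C\sqrt{M/(k\lambda)}$. In this range,
$$
M^{1/4}\sqrt\omega\le1,\qquad \lambda^2\sqrt\omega\le C. \tag{17}
$$

We check the fit at one high level. Put $\nu=\frac14\min_\Theta\gamma$ and $x_*=M^\nu$, so that $S_*:=S_\theta(x_*)\ge cM^{-1/4}$. Define the observable relative residual
$$
G=\big|\hat S(x_*)/S_{\hat\theta}(x_*)-1\big| .
$$
With $d=\nu\lambda/\gamma^2\asymp\lambda$, consider the centered local sums
$$
U=\langle\varphi_1,W\rangle,\qquad Y=W(x_*)/S_*,\qquad H=Y-dU .
$$
Let $s_U$ and $s_H$ be the standard deviations of $U$ and $H$.

The summands of $Y$ are centered. They may be large, but they satisfy
$$
\mathbb E|Y_t|\le\frac{2pS_*}{mS_*}=\frac2n .
$$
Each $Y_t$ is correlated with fewer than $2M$ summands of $U$, and those are bounded by $C/m$. Thus $|\operatorname{Cov}(Y,U)|\le C\omega$. It follows that
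$$
ds_U^2=\operatorname{Cov}(Y,U)-\operatorname{Cov}(H,U)\le C\omega+s_Hs_U,
$$
and hence
$$
s_U\le C\big(\sqrt{\omega/\lambda}+s_H/\lambda\big). \tag{18}
$$

The summands of $H$ are bounded by $CM^{1/4}/m$. For a small constant $\varepsilon$, either $s_H\le M^{1/4}\omega/\varepsilon$, or Lemma 2(a) gives $\mathbb P(|H|\le\varepsilon s_H)\le C\varepsilon\le\alpha/4$. In view of (17), with probability at least $1-\alpha/4$,
$$
s_H\le C(|H|+\sqrt\omega). \tag{19}
$$

Next we bound $H$ by observable quantities. The gradient of $\vartheta\mapsto\log S_\vartheta(x_*)$ at $\theta$ is $(d,0)+O(1)$. Its first and second derivatives are $O(\lambda)$ throughout $\Theta$. On the event (4), using (17),
$$
\frac{S_{\hat\theta}(x_*)}{S_*}=1+d\Delta_1+O(\sqrt\omega+\lambda^2\omega)=1+d\Delta_1+O(\sqrt\omega),
$$
and this ratio is bounded. Since $\hat S(x_*)/S_*=1+Y/\kappa$, we get $|Y/\kappa-d\Delta_1|\le C(G+\sqrt\omega)$. By (5), $|U/\kappa-\Delta_1|\le C(\omega+R)$. Together these give
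$$
|H|\le C(G+\sqrt\omega+\lambda R). \tag{20}
$$

Finally, $|U|\le Cs_U$ with probability at least $1-\alpha/4$, and $|\Delta_1|\le C(|U|+\omega+R)$ on the event (4). Combining this with (17)–(20), we obtain with probability at least $1-\alpha$
$$
|\hat\gamma-\gamma|\le C\Big(\sqrt{\frac M{k\lambda}}+\min(G,1)+R\Big). \tag{21}
$$
Here $G$ may be truncated because $|\hat\gamma-\gamma|\le1$.

To compute the cost of (21), note that $|\log(S_{\hat\theta}(x_*)/S_*)|\le C\lambda|\Delta|$ always holds. Therefore
$$
\min(G,1)\le C\big(|\hat S(x_*)/S_*-1|+\lambda|\Delta|\big).
$$
By (16), in an independent model,
$$
\mathbb E[\min(G,1)+R]\le C\,\frac{M^{1/8}+\lambda}{\sqrt k}\le C\sqrt{\frac M{k\lambda}} .
$$
This is the required bound. ∎

### Proof of Corollary 6

Intersect $\mathcal C$ with $[0,1]$, which does not change its coverage.

In case (a), (16) gives $\operatorname{len}(\mathcal C)\le Ck^{-1/2}$. Also $\delta_S=\sqrt{M/k}\le M^{-1/2}$. Theorem 4 bounds the coverage by $C(M^{-1/4}+M^{-1/2})$.

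In case (b), (16) gives $\operatorname{len}(\mathcal C)\le Ck^{-1/4-\eta/2}$, and $\delta_S\asymp k^{-1/4}$. Theorem 4 bounds the coverage by $C(k^{-\eta/4}+k^{-1/4})$. ∎

## B. Comparison with Intervals That Use the Dates

This appendix proves Theorem 5(b). The arguments are standard: blocking for the upper bound, and a rare-event construction in the spirit of Bahadur and Savage (1956) for the lower bound.

*Upper bound.* Fix $x\in\{0,1,2\}$ and put $\mu=\mathbb EN(x)$. Divide the days into consecutive blocks of length $M$, the last possibly shorter. Let $D_i$ be the sum of $I_t(x)-\mu/n$ over block $i$. Define $\hat D_i$ in the same way, with $N(x)$ in place of $\mu$. Write $|D|$ and $|\hat D|$ for the Euclidean norms of these vectors.

The $D_i$ are centered, 1-dependent and bounded by $M$. With $v=\mathbb E|D|^2$, it follows that
$$
\mathbb E(N(x)-\mu)^2\le3v,\qquad \operatorname{Var}|D|^2\le3M^2v .
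$$
So with probability at least $1-\alpha/3$, both $|N(x)-\mu|\le C\sqrt v$ and $v\le|D|^2+CM\sqrt v$ hold. These imply $|N(x)-\mu|\le C(|D|+M)$.

Moreover, $|D-\hat D|\le|N(x)-\mu|\sqrt{M/n}$. For small $c_0$ this term can be absorbed, which gives
$$
|N(x)-\mu|\le r_x:=C(|\hat D|+M).
$$
Under independence, $\mathbb E|\hat D|\le\mathbb E|D|+\mathbb E|N(x)-\mu|\le C\sqrt k$.

Consider all pairs $(p,\theta)$ with $k\le np\le2k$, $\theta\in\Theta$ and
$$
|N(x)-npS_\theta(x)|\le r_x,\qquad x=0,1,2 .
$$
Take the smallest interval containing their target values. It is honest. By Lemma 1(a), its length is at most $C(r_0+r_1+r_2)/k$. Its cost is therefore at most $C(k^{-1/2}+M/k)$.

*Lower bound.* Use the paths from Step 1 of the proof of Theorem 4, and let $p_0=k/n$. For small $h>0$, put
$$
q=2p_0h,\qquad p_1=q+(1-q)p_0\le2p_0 .
$$
Let $F$ and $F'$ be the laws of a single $X_t$ with parameters $(p_0,\theta(0))$ and $(p_1,\theta(h))$. Their target values differ by at least $ch$.

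Suppose that some member of $\mathcal M$ with marginal $F'$ is within total variation distance $1/2-\alpha$ of $F^{\otimes n}$. Under $F^{\otimes n}$, an honest interval then contains both target values with probability at least $1/2-\alpha$. Its cost is therefore at least $ch$. We exhibit such a member for two values of $h$, with $\varepsilon$ a small constant.

First take $h=\varepsilon/\sqrt k$. By (9) and $\int g_0^2f_0\le C$, the squared Hellinger distance between $F$ and $F'$ is at most $Cp_0h^2$. Hence $F'^{\otimes n}$ is within $C\varepsilon$ of $F^{\otimes n}$.

Next take $h=\varepsilon M/k$. By (8), $f_h\ge(1-h)f_0$. Therefore
$$
p_1f_h\ge(1-q)p_0f_0,\qquad 1-p_1=(1-q)(1-p_0).
$$
It follows that $F'=(1-q)F+qF''$ for a probability measure $F''$.

Let $(B_t)$ be the moving maximum from Step 3 of that proof, now with $\mathbb P(B_t=1)=q$. Given $B$, draw the $X_t$ independently, from $F''$ if $B_t=1$ and from $F$ otherwise. This series belongs to $\mathcal M$ and has marginal $F'$. The probability that $B_1=\dots=B_n=0$ is
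$$
(1-q)^{(n+M-1)/M}\ge1-2nq/M=1-4\varepsilon .
$$
Its law is thus within $4\varepsilon$ of $F^{\otimes n}$.

The two choices of $h$ give $L^{\rm time}(\tau_j)\ge c(k^{-1/2}+M/k)$. ∎
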